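\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}

\title{\textbf{The Sharp Threshold for Non-uniform $\ell_1$-Recovery of Sparse Nonnegative Vectors by Optimally Designed Binary and Integer Matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} We determine asymptotically how many noiseless measurements $\ell_1$-minimization needs to recover nonnegative vectors in $\mathbb R^n$ on almost all supports of size $K$, when the matrix is chosen as well as possible. Suppose that its entries are integers of absolute value at most $B$, and that at most a fraction $\rho$ of them are nonzero. We prove that, as $\rho K\to\infty$, there is a sharp threshold at
$$2K\max\Big\{\frac{n}{n+K},\ \frac{\log (n/K)}{\log(\rho KB^2)}\Big\}$$
rows, uniformly in all parameters. Below it, every such matrix fails on almost all supports. Above it, a randomized construction makes the $\ell_0$- and $\ell_1$-problems strongly equivalent on almost all supports, for all positive real amplitudes. In particular, $(2+o(1))K$ rows with entries $0$ and $1$ suffice when $K\ge\sqrt n$, and in this range binary matrices are asymptotically as good as arbitrary real ones. For vectors with arbitrary signs and $\rho=1$, we prove the same upper bound with an additional term $O(K)$ at each fixed accuracy. For binary matrices this is sharp when $K\to\infty$ and $K=n^{o(1)}$.

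\section{Introduction}

Let $A$ be an $m\times n$ matrix. A vector $x\ge0$ is said to be \emph{recovered} if it is the unique optimal solution of
\begin{equation}\label{l1}
\min\{\|z\|_1:\ Az=Ax,\ z\ge0\}.
\end{equation}
Let $S$ be the support of $x$. Zhao [1, Theorem 2.7] proved that $x$ is recovered if and only if the column submatrix $A_S$ has full column rank and the following \emph{range space property} (RSP) holds:
\begin{equation}\label{rsp}
\text{there is }\eta\in{\cal R}(A^T)\text{ with }\eta_j=1\text{ for }j\in S\text{ and }\eta_j<1\text{ for }j\notin S.
\end{equation}
Thus recovery depends on $x$ only through its support. It depends on $A$ only through the range space ${\cal R}(A^T)$, and it is preserved when this space is enlarged. We write $P_K(A)$ for the fraction of the $K$-element supports on which recovery holds.

One of the questions in [1] is how far recovery can be carried beyond the uniform theory, which demands success on every support. That paper gives conditions for non-uniform recovery, but not the number of rows needed to meet them. We study three quantitative forms of the question.
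\begin{itemize}
\item[(a)] How many rows are needed for $P_K(A)$ to be close to one?
\item[(b)] How does the answer change if $A$ must be binary, of limited precision, or sparse?
\item[(c)] How much of the answer survives without nonnegativity?
\end{itemize}

With real entries, $2K+1$ rows of a Vandermonde matrix give $P_K(A)=1$, because cyclic polytopes are neighborly [2]. Gaussian matrices need about $2K\log(n/K)$ rows when $n/K$ is large [3]. Binary matrices are the natural model for pooled assays and network measurements. The $\ell_1$-guarantees for them in [4--7] use expanders or random entries, and require order $K\log(n/K)$ rows.

Coin weighing suggests that fewer binary rows might do. There the unknown vector is itself binary and any decoder is allowed [8--10]. For $K=n^\theta$, at least $(2-o(1))K(1-\theta)/\theta$ non-adaptive weighings are needed [11]. Special decoders for spatially coupled designs reach this order in polynomial time [12], and come within a factor $(1+\sqrt\theta)/(1-\sqrt\theta)$ of the bound [13]. Bshouty and Mazzawi [14] obtained binary matrices with $O(K+K\log(n/K)/\log K)$ rows in which any $2K$ columns are independent. These results do not give the RSP.

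We answer (a) and (b), including the leading constant. For integers $n\ge K$ and $B\ge1$, and for $0<\rho\le1$ with $\rho K>1$, put
\begin{equation}\label{mstar}
m^*=2K\max\Big\{\frac{n}{n+K},\ \frac{\log (n/K)}{\log(\rho KB^2)}\Big\}.
\end{equation}
Our main result consists of Theorems 2.4 and 4.4. \emph{Fix $\varepsilon\in(0,1)$, and let $\rho K$ be large in terms of $\varepsilon$ alone. Consider the integer $m\times n$ matrices with entries in $[-B,B]$ and at most $\rho mn$ nonzero entries. If $m\le(1-\varepsilon)m^*$, all of them have $P_K(A)\le\varepsilon$. If $m\ge(1+\varepsilon)m^*$, one of them has nonnegative entries and $P_K(A)\ge1-\varepsilon$.}

For binary matrices and $K\sim n^\theta$, the threshold is asymptotic to $2K\max\{1,(1-\theta)/\theta\}$. When $\theta\le1/2$, the linear program (\ref{l1}) therefore recovers arbitrary positive amplitudes from asymptotically as few measurements as exhaustive search needs for amplitudes known to be $1$. When $\theta\ge1/2$, no real matrix does asymptotically better than a binary one.

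Concerning (c), uniform $\ell_1$-recovery of signed vectors requires order $K\log(n/K)$ rows even with real entries [15]. On the non-uniform side, the centrally symmetric polytopes of Barvinok, Lee and Novik [16] correspond to real matrices with $K^{1+o(1)}$ rows. Theorem 5.3 shows that, for $\rho=1$, it suffices to use $(1+\varepsilon)m^*+O_\varepsilon(K)$ rows with entries in $\{0,\dots,B\}$. This determines the signed threshold whenever $m^*/K\to\infty$.

The lower bounds come from classical tools, namely the upper bound theorem [17] and the counting argument of [8, 11]. Our contribution is a construction that meets both at once. We first build an integer matrix with the RSP, and then embed its range space in that of a matrix with small entries. That binary rows can simulate larger weights is an idea from [9, 10], where triangular systems are used. Hashing followed by the removal of isolated coordinates is a standard device, see e.g.\ [18]. Our use of primitive lattice vectors is in the spirit of Jarn\'{\i}k [19], and Sect.~5 uses sums over the nodes of a tree, as does [20].

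Section 2 proves the lower bound. Section 3 gives two ways of enlarging a range space, and Section 4 uses them to attain the threshold. Signed vectors are treated in Section 5.

\section{The necessary number of measurements}

We write $[n]=\{1,\dots,n\}$ and $w=\rho K$. Logarithms are natural. For a finite set $S$ of integers, let $\nu(S)$ be the least number of pairs $\{i,i+1\}$ needed to cover $S$. This quantity accounts for the first term of (\ref{mstar}).

\medskip
\textbf{Lemma 2.1 } \emph{Let $S$ contain each element of $[N]$ independently with probability $\beta$. Then}
$$\frac{\beta N}{1+\beta}\le \mathbb E\,\nu(S)\le\frac{\beta N}{1+\beta}+\frac12,\qquad {\rm Var}\,\nu(S)\le\beta(1-\beta)N.$$

\emph{Proof.} An optimal cover is obtained by scanning from the left and starting a pair at each element of $S$ that is not yet covered. Let $u_i$ be the probability that a pair starts at $i$. Then $u_0=0$ and $u_i=\beta(1-u_{i-1})$. Summation gives $(1+\beta)\mathbb E\nu=\beta N+\beta u_N$, which proves the first claim. Adding or deleting one element changes $\nu$ by at most one, so the second claim follows from the Efron--Stein inequality. \hfill$\Box$

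\medskip
We recall two facts about the cyclic $d$-polytope, which is simplicial, with its vertices numbered $1,\dots,N$. It has the largest number of faces of each dimension among all $d$-polytopes with $N$ vertices [17]. In the vertex set of each facet, every maximal run of consecutive integers that avoids $1$ and $N$ has even length (Gale's condition [21]). Hence the vertex set $S$ of any proper face satisfies $\nu(S)\le d/2+1$.

\medskip
\textbf{Lemma 2.2 } \emph{Let $0<\varepsilon<1$. If $A$ is a real $m\times n$ matrix and $m\le(1-\varepsilon)2nK/(n+K)$, then $P_K(A)\le16/(\varepsilon^3K)$.}

\medskip
\emph{Proof.} We may assume that $K\ge4/\varepsilon$. We may also assume that $K\le m$, since otherwise no $A_S$ has full column rank. The hypothesis then gives $K\le(1-2\varepsilon)n$.

Consider the convex hull of $0$ and the columns of $A$. It has dimension at most $m$ and at most $n+1$ vertices. If recovery holds on $S$, then by (\ref{rsp}) the columns indexed by $S$ span a proper face of dimension $K-1$ that contains no other column. Different supports thus give different faces. By the two facts above,
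$$P_K(A)\binom nK\le q\binom{n+1}K,$$
where $q$ is the fraction of the $K$-subsets of $[n+1]$ with $\nu\le m/2+1$. In particular $P_K(A)\le q/(2\varepsilon)$.

Let $S$ be as in Lemma 2.1, with $N=n+1$ and $\beta=K/N$. Then $\mathbb E\nu\ge nK/(n+K)\ge K/2$, so $m/2+1\le\mathbb E\nu-\varepsilon K/4$. Chebyshev's inequality gives
$$\Pr(\nu(S)\le m/2+1)\le16/(\varepsilon^2K).$$
An integer mean of a binomial variable is also a median, so $\Pr(|S|\le K)\ge1/2$. Since $\nu$ is monotone under inclusion, the displayed probability is at least $q/2$. The lemma follows. \hfill$\Box$

\medskip
\textbf{Lemma 2.3 } \emph{Let $0<\varepsilon<1$ and $w\ge1$. If $A$ is an integer $m\times n$ matrix with entries in $[-B,B]$ and at most $\rho mn$ nonzero entries, then}
$$P_K(A)\le\varepsilon/2+(140\,wB^2/\varepsilon)^{m/2}(K/n)^K.$$

\emph{Proof.} Let $x$ be the indicator vector of a uniformly random $K$-set, and put $Y=Ax$. The variance formula for sampling without replacement gives
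$$\mathbb E\|Y-\mathbb EY\|_2^2\le\frac Kn\sum_{i,j}A_{ij}^2\le mwB^2.$$
With probability at least $1-\varepsilon/2$, therefore, $Y$ lies in the ball of radius $R=B\sqrt{2mw/\varepsilon}$ about $\mathbb EY$. The unit cubes centered at the integer points of this ball lie in a ball of radius $2R$. Hence there are at most $(2\pi e/m)^{m/2}(2R)^m\le(140\,wB^2/\varepsilon)^{m/2}$ such points. Different recovered vectors have different images under $A$, and $\binom nK\ge(n/K)^K$. \hfill$\Box$

\medskip
\textbf{Theorem 2.4 } \emph{For each $\varepsilon\in(0,1)$ there is $w_0$ with the following property. Let $\rho K\ge w_0$ and $m\le(1-\varepsilon)m^*$. Then every integer $m\times n$ matrix with entries in $[-B,B]$ and at most $\rho mn$ nonzero entries satisfies $P_K(A)\le\varepsilon$.}

\medskip
\emph{Proof.} If the first term attains the maximum in (\ref{mstar}), use Lemma 2.2 and $K\ge w_0$. Otherwise $(K/n)^K=(wB^2)^{-m^*/2}$, and the last term in Lemma 2.3 is at most $(140\,\varepsilon^{-1}w^{-\varepsilon})^{m^*/2}$. Since $m^*\ge K\ge w$, this is at most $\varepsilon/2$ for large $w$. \hfill$\Box$

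\medskip
\textbf{Remark 2.5 } The theorem also holds for weighted $\ell_1$-minimization with any fixed positive weights. Indeed, Lemma 2.2 applies after scaling the columns, and Lemma 2.3 uses only the uniqueness of the optimal solution.

\section{Enlarging the range space}

We say that $M'$ \emph{covers} $M$ if ${\cal R}(M^T)\subseteq{\cal R}(M'^T)$, or equivalently $\ker M'\subseteq\ker M$. This section shows how to cover a matrix by one with smaller entries.

Writing each entry in base $V+1$ multiplies the number of rows by an integer. This is too coarse for a sharp threshold. The next lemma allows a fractional factor.

\medskip
\textbf{Lemma 3.1 } \emph{Let $\gamma>0$, and let $V$ be an integer that is large in terms of $r$ and $\gamma$. Let $M$ have $r$ rows and integer entries in $[0,U]$, where $U\ge1$. Then $M$ is covered by a matrix with entries in $\{0,\dots,V\}$ whose number of rows is at most}
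$$1+(1+\gamma)\,r\max\{1,\ \log(2U)/\log V\}.$$

\emph{Proof.} Put $X=V^{1/r}$ and $P=2^{-r}X$. For large $V$ we have $P\ge3$ and $\log P\ge\log V/((1+\gamma)r)$. By Bertrand's postulate there are primes $p_i\in(2^{-i}X,2^{1-i}X]$ for $i\in[r]$. They are distinct and exceed $P$, and their product is at most $V$.

For each column $(b_1,\dots,b_r)^T$, the Chinese remainder theorem gives an integer $z\in[0,V]$ with $z\equiv-b_i\pmod{p_i}$ for every $i$. Replace $b_i$ by $b_i'=(b_i+z)/p_i$, and record $z$ in one new row. Since $b_i=p_ib_i'-z$, the new matrix covers the old one.

Apply this step $s$ times, always to the first $r$ rows. Their entries are then at most
$$UP^{-s}+V(P^{-1}+P^{-2}+\cdots)\le UP^{-s}+V/2.$$
So it suffices to take $s=\max\{0,\lceil\log(2U/V)/\log P\rceil\}$, and then $r+s$ obeys the stated bound. \hfill$\Box$

\medskip
A \emph{layer} is a nonnegative integer matrix with at most one nonzero entry in each column. The entries of a layer with $T$ rows can be reduced by a factor of almost $\sqrt T$ at almost no cost in rows.

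\medskip
\textbf{Lemma 3.2 } \emph{Let $p$ be a prime and $Q\in[p]$. A layer with $T$ rows and entries at most $BQ$ is covered by a matrix with entries in $\{0,\dots,B\}$, at most $(1+Q/p)(T+p^2)$ rows, and at most $Qp$ nonzero entries in each column.}

\medskip
\emph{Proof.} Add fewer than $p^2$ zero rows, and split the rows into groups of size $p^2$. Each column is nonzero in at most one group, so we may treat the groups separately. Index the rows of a group by the points of the plane $\mathbb F_p^2$, and fix $Q$ slopes. The new matrix has a row $F_z$ for each point $z$, and a row $G_\ell$ for each of the $Qp$ lines $\ell$ with one of these slopes.

Zero columns remain zero. Suppose that a column has the entry $a>0$ at the point $u$. Write $a=a_1+\dots+a_Q$ with $a_i\in\{0,\dots,B\}$, and let $\ell_1,\dots,\ell_Q$ be the lines through $u$ with the chosen slopes. In this column, put $a_i$ in the row $G_{\ell_i}$ and in each row $F_z$ with $z\in\ell_i\setminus\{u\}$. All its other entries are zero. This is well defined because the lines meet only at $u$, and it uses at most $Qp$ nonzero entries.

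Now consider the row vector
$$\sum_{\ell\ni z}G_\ell-F_z .$$
Its entry in the column above is $a$ if $z=u$. It is $a_i-a_i=0$ if $z\in\ell_i\setminus\{u\}$, and it is $0$ otherwise. So this vector is the original row indexed by $z$. \hfill$\Box$

\section{Matrices that attain the threshold}

We say that a matrix $A$ \emph{isolates} a set $S$ of column indices if
$$Av=0\ \text{ and }\ v_j\ge0\text{ for all }j\notin S\quad\Longrightarrow\quad v=0.$$
In that case every $x\ge0$ supported in $S$ is the only nonnegative solution of $Az=Ax$. It is then the unique sparsest nonnegative solution and the unique solution of (\ref{l1}). So the two problems are strongly equivalent in the sense of [1], and (\ref{rsp}) holds. Any matrix that covers $A$ also isolates $S$.

\subsection{Two small blocks}

The first block is the classical one. Let ${\cal V}_{r,N}$ be the matrix with entries $j^i$, where $0\le i<r$ and $j\in[N]$.

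\medskip
\textbf{Lemma 4.1 } \emph{If $2\nu(S)+1\le r$, then ${\cal V}_{r,N}$ isolates $S$.}

\medskip
\emph{Proof.} Let $q(z)=\prod(z-i)(z-i-1)$, the product being over an optimal cover of $S$. This polynomial has degree less than $r$, is nonnegative on the integers, and vanishes on $S$. Suppose that $v$ is in the kernel and is nonnegative outside $S$. Then $\sum_jq(j)v_j=0$, so $v$ is supported on the zeros of $q$. There are fewer than $r$ of these, and the corresponding columns are independent. Hence $v=0$. \hfill$\Box$

\medskip
To handle $k$ nonzero coordinates among $N$, this block uses entries as large as $N^{2k}$. By the counting argument of Lemma 2.3, about $2k$ rows call for entries of size roughly $\sqrt N$ at least. The second block attains that size. Its columns lie in the tangent planes to the cone over the moment curve, and all these planes share one strictly convex height function.

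\medskip
\textbf{Lemma 4.2 } \emph{For all integers $k,g\ge1$ there is a matrix with $2k+6$ rows, whose columns form $k^3$ groups of size $g$, with the following properties. Its entries are integers in $[0,C_k\sqrt g]$, where $C_k$ depends only on $k$. It isolates every set of at most $k$ columns that lie in distinct groups.}

\medskip
\emph{Proof.} Let $H=\lceil\sqrt{6g}\rceil$. The number of coprime pairs $(a,b)$ with $1\le b\le a\le H$ is at least $\frac12H^2(1-\sum_{d\ge2}d^{-2})\ge H^2/6$. Choose a set ${\cal F}$ of $g$ such pairs, and define
$$c(a,b)=\lceil H^4b^2/a\rceil=H^4b^2/a+\vartheta(a,b),\qquad0\le\vartheta(a,b)<1.$$
The groups are indexed by $t\in\{4k,8k,\dots,4k^4\}$, and the columns in a group by $(a,b)\in{\cal F}$. The column $(t,a,b)$ consists of the $2k+1$ numbers
$$at^i+ib\,t^{i-1},\qquad 0\le i\le2k,$$
followed by the five digits of $c(a,b)\le H^5$ in base $H+1$. The entries have the required size. For every real polynomial $f$ of degree at most $2k$, the range space contains the vector with components $af(t)+bf'(t)$. It also contains the vector with components $c(a,b)$.

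Let $S=\{(t_i,a_i,b_i):i\in[s]\}$, where $s\le k$ and the $t_i$ are distinct. Define
$$\psi_i(a,b)=\frac{H^4(a_ib-ab_i)^2}{a\,a_i^2}+\vartheta(a,b)-\vartheta(a_i,b_i)\frac a{a_i}.$$
Expanding the square shows that $\psi_i(a,b)=c(a,b)+\lambda_ia+\mu_ib$ for some reals $\lambda_i,\mu_i$. Clearly $\psi_i(a_i,b_i)=0$. At any other pair of ${\cal F}$ the integer $a_ib-ab_i$ is nonzero. The first term is then at least $H$, while the subtracted term is less than $H$. So $\psi_i>0$ there.

By Hermite interpolation there is a polynomial $h$ of degree less than $2k$ with $h(t_i)=\lambda_i$ and $h'(t_i)=\mu_i$ for all $i$. Let $q(z)=\prod_i(z-t_i)^2$. For each real $\Lambda$, the range space contains the vector
$$\zeta(t,a,b)=c(a,b)+ah(t)+bh'(t)+\Lambda\,\big(aq(t)+bq'(t)\big).$$
On the group $t_i$ this equals $\psi_i$. On any other group we have $q(t)>0$ and $|q'(t)/q(t)|\le2s/(4k)\le1/2$. Since $b\le a$, the coefficient of $\Lambda$ is positive there. For large $\Lambda$, therefore, $\zeta$ vanishes on $S$ and is positive outside $S$.

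Let $v$ be in the kernel and nonnegative outside $S$. From $\zeta^Tv=0$ we see that $v$ is supported in $S$. Finally, take $f$ of degree less than $2k$ with $f(t_j)=\delta_{ij}$ and $f'(t_j)=0$ for all $j$. This gives $a_iv_{(t_i,a_i,b_i)}=0$. Hence $v=0$. \hfill$\Box$

\subsection{Assembling the blocks}

Let $M$ be a nonnegative integer $r\times N$ matrix, and let $TN\ge n$. Form the block diagonal matrix with $T$ copies of $M$, and select $n$ of its columns by a uniformly random injection from $[n]$. We denote the resulting $rT\times n$ matrix by $M[T]$. It has three immediate properties.
\begin{itemize}
\item Its rows form $r$ layers with $T$ rows each.
\item If $M'$ covers $M$, then $M'[T]$ covers $M[T]$ when the same injection is used.
\item Call a block \emph{good} for $S$ if $M$ isolates the positions that $S$ occupies in it. If $v\in\ker M[T]$ is nonnegative outside $S$, then $v$ vanishes on every good block.
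\end{itemize}
The few elements of $S$ that fall in other blocks are handled by the next lemma.

\medskip
\textbf{Lemma 4.3 } \emph{Let $0<\gamma\le1/32$, and let $S'\subseteq[n]$ satisfy $|S'|\le\gamma T$. Stack two independent copies of ${\cal V}_{3,\lceil n/T\rceil}[T]$. The resulting matrix isolates $S'$ with probability at least $1-\gamma$.}

\medskip
\emph{Proof.} Call a nonempty set $J\subseteq S'$ an obstruction if no block of either copy contains exactly one element of $J$. An obstruction has size $t\ge2$, and in each copy it lies within $\lfloor t/2\rfloor$ blocks. For a given set and a given copy, this has probability at most
$$\binom T{\lfloor t/2\rfloor}\Big(\frac t{2T}\Big)^t\le\Big(\frac{et}{2T}\Big)^{t/2}.$$
So an obstruction exists with probability at most
$$\sum_{t\ge2}\Big(\frac{e\gamma T}t\Big)^t\Big(\frac{et}{2T}\Big)^t\le\sum_{t\ge2}(4\gamma)^t\le\gamma.$$
Suppose that there is none. Let $v$ be in the kernel and nonnegative outside $S'$, and put $J=\{j:v_j<0\}$. If $J\ne\emptyset$, some block contains exactly one element of $J$. By Lemma 4.1, $v$ vanishes on this block, which is a contradiction. Thus $v\ge0$. Each block has a row of ones, so $v=0$. \hfill$\Box$

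\medskip
We can now prove the main result.

\medskip
\textbf{Theorem 4.4 } \emph{For each $\varepsilon\in(0,1)$ there is $w_0$ with the following property. Let $\rho K\ge w_0$ and $m\ge(1+\varepsilon)m^*$. Then there is a random $m\times n$ matrix, with entries in $\{0,\dots,B\}$ and at most $\rho m$ nonzero entries in each column, that isolates each fixed $K$-set with probability at least $1-\varepsilon$. In particular, some such matrix $A$ has $P_K(A)\ge1-\varepsilon$.}

\medskip
\emph{Proof.} Let $\gamma>0$ be small in terms of $\varepsilon$, and put $k=\lceil\gamma^{-9}\rceil$. We take $w=\rho K$, and hence $K$, large in terms of $\gamma$. The constants implied by $O(\cdot)$ are absolute. Put
$$\alpha=\max\{1,\ \log(n/K)/\log(wB^2)\},$$
so that $K\alpha\le m^*$. Choose a prime $p$ with $\gamma\sqrt w/(2k)<p\le\gamma\sqrt w/k$, and set $Q=\lfloor\gamma p\rfloor$ and $V=BQ$. Then $\log V$ differs from $\frac12\log(wB^2)$ by an amount bounded in terms of $\gamma$. Hence, for any $C\ge1$ that depends only on $\gamma$, and for large $w$,
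\begin{equation}\label{ratio}
\log\big(C\sqrt{n/K}\big)\le(1+\gamma)\,\alpha\log V.
\end{equation}
Fix a $K$-set $S$. The construction below does not depend on it.

\emph{Step 1: the main matrix.} We find $T\ge K/k$ and a matrix $M$ with $r=O(k\alpha)$ rows and entries in $\{0,\dots,V\}$ such that
\begin{equation}\label{step1}
rT\le(1+O(\gamma))m^*,\qquad\mathbb E|S'|\le\gamma^3K.
\end{equation}
Here $S'$ is the set of elements of $S$ whose block in $M[T]$ is not good.

\emph{Case 1: $n\le K/\gamma$.} Take
$$T=\lceil n/k\rceil,\qquad r=\Big\lceil\Big(\frac{2K}{n+K}+\gamma^2\Big)k\Big\rceil+2,\qquad M={\cal V}_{r,k}.$$
The entries are at most $k^{2k}\le V$. Moreover
$$rT\le\frac{2nK}{n+K}+\gamma^2n+\frac{3n}k+2k\le(1+O(\gamma))m^*.$$
Put $N=Tk\le2K/\gamma$. Compare sampling with and without replacement. Up to total variation distance $k^2/N$, the positions of a given block are occupied by $S$ independently with probability $K/N\le K/n$. In the independent model, Lemma 2.1 shows that $2\nu+1>r$ implies $\nu>\mathbb E\nu+\gamma^2k/2$. Since ${\rm Var}\,\nu\le k/4$, this has probability at most $1/(\gamma^4k)$. By Lemma 4.1,
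$$\mathbb E|S'|\le N\Big(\frac1{\gamma^4k}+\frac{k^2}N\Big)\le2\gamma^4K+k^2\le\gamma^3K.$$

\emph{Case 2: $n>K/\gamma$.} In this case $2K\alpha\le(1+\gamma)m^*$. Take
$$T=\lceil(1+\gamma)K/k\rceil,\qquad g=\lceil n/(Tk^3)\rceil\le2n/K.$$
Let $M$ be the result of applying Lemma 3.1 to the matrix of Lemma 4.2. By (\ref{ratio}) it has $r\le1+(1+\gamma)^2(2k+6)\alpha$ rows. Thus $rT\le(1+O(\gamma))2K\alpha$, which gives the first part of (\ref{step1}).

Fix $j\in S$. The number of other elements of $S$ in the block of $j$ is hypergeometric, with mean at most $k/(1+\gamma)$ and variance at most $k$. So it is at least $k$ with probability at most $4/(\gamma^2k)$. Given which elements of $S$ lie in this block, any two of them share a group with probability at most $k^{-3}$. By Lemma 4.2,
$$\Pr(j\in S')\le\frac4{\gamma^2k}+\frac1k\le\gamma^3.$$
This proves (\ref{step1}) in both cases.

\emph{Step 2: the remaining coordinates.} Let $T_2=\lceil\gamma K\rceil$. Independently of Step 1, append the matrix of Lemma 4.3 with $T_2$ blocks in each copy. By Markov's inequality, $|S'|\le\gamma^2K\le\gamma T_2$ with probability at least $1-\gamma$. So the appended matrix isolates $S'$ with probability at least $1-2\gamma$.

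In that event the whole matrix isolates $S$. Indeed, a kernel vector that is nonnegative outside $S$ vanishes on the good blocks. It is therefore nonnegative outside $S'$, and hence zero.

The appended block ${\cal V}_{3,\lceil n/T_2\rceil}$ has entries at most $(2n/(\gamma K))^2$. By Lemma 3.1 and (\ref{ratio}), we may replace it by a covering block with $O(\alpha)$ rows and entries in $\{0,\dots,V\}$.

\emph{Step 3: small entries.} We now have $r$ layers with $T$ rows and $O(\alpha)$ layers with $T_2$ rows. All entries are at most $BQ$, and $p^2\le\gamma\min\{T,T_2\}$. Apply Lemma 3.2 to each layer. The resulting matrix covers the previous one and has entries in $\{0,\dots,B\}$. Its number of rows is at most
$$(1+\gamma)^2\big(rT+O(\alpha T_2)\big)\le(1+O(\gamma))m^*\le m.$$
The number of nonzero entries in a column is at most
$$O(k\alpha)\,Qp=O(\gamma^3\alpha w)\le\rho K\alpha\le\rho m.$$
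Add zero rows to obtain exactly $m$ rows. This proves the first assertion, and the second follows by averaging over $S$. \hfill$\Box$

\medskip
Taking $B=\rho=1$ in Theorems 2.4 and 4.4, and using Lemma 2.2, we obtain the following.

\medskip
\textbf{Corollary 4.5 } (i) \emph{Let $K\sim n^\theta$ with $0<\theta<1$, and fix $q\in(0,1)$. The least number of rows of a $0/1$ matrix with $P_K(A)\ge q$ is}
$$(2+o(1))\,K\max\{1,(1-\theta)/\theta\}.$$

(ii) \emph{Let $n\to\infty$, $m/n\to\delta\in(0,1)$ and $K/m\to\kappa\in(0,1)$. If $\kappa<1/(2-\delta)$, there are $0/1$ matrices with $P_K(A)\to1$. If $\kappa>1/(2-\delta)$, then $P_K(A)\to0$ for every sequence of real matrices.}

\medskip
As $\delta\to0$, the curve $1/(2-\delta)$ tends to $1/2$. By contrast, the Donoho--Tanner curve for Gaussian matrices is asymptotic to $1/(2\log(1/\delta))$ [3].

\section{Application to vectors with arbitrary signs}

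We now drop the sign constraint and consider
\begin{equation}\label{bp}
\min\{\|z\|_1:\ Az=Ax\}.
\end{equation}
The coordinates will be grouped into cells. A first matrix, with $O(K)$ rows, finds the occupied cells and forces an optimal solution to have constant sign on each cell. What remains is a problem with sign constraints.

\medskip
\textbf{Lemma 5.1 } \emph{Let $N,k\ge1$ be integers and $0<\tau\le1/2$. There is a $0/1$ matrix with $N$ columns, consisting of $D=\lceil4\tau^{-1}\log(8+8N/k)\rceil$ layers with $T=\lceil60k/\tau\rceil$ rows each, such that $\|X_J\|_1\le\tau\|X\|_1$ for every kernel vector $X$ and every set $J$ with $|J|\le k$.}

\medskip
\emph{Proof.} Put $\delta=\tau/4$. We use the following known fact ([4]; see also [22, Chapter 13]). Suppose that a $0/1$ matrix has $D$ ones in each column, and that any $t\le2k$ columns meet at least $(1-\delta)Dt$ rows. Then $\|X_J\|_1\le\frac{2\delta}{1-2\delta}\|X\|_1$ for all kernel vectors $X$ and all $|J|\le k$.

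In each layer, put the one of each column in an independent uniformly random row. Expose the $Dt$ ones of $t\le2k$ given columns in turn. Each falls in a row already used with probability at most $t/T$. By Chernoff's bound, at least $\delta Dt$ of them do so with probability at most $(et/(\delta T))^{\delta Dt}\le(t/(2ek))^{\delta Dt}$. The sum over all sets of columns is at most
$$\sum_{t\le2k}\Big(\frac{eN}t\cdot\frac t{2k}\,e^{-\delta D}\Big)^t\le\sum_{t\ge1}(e/16)^t<1.$$
So some outcome has the required expansion. \hfill$\Box$

\medskip
Put $d=40$, and let $L$ be the least integer with $2^{dL}\ge K^2$. Take $K$ complete $2^d$-ary trees of depth $L$, with roots at depth $0$. We call their leaves \emph{cells}. There are $N_i=K2^{di}$ nodes at depth $i$. For a set $E$ of cells and $c\in E$, let $u(c)$ be the highest ancestor of $c$, possibly $c$ itself, that has no other element of $E$ below it. Given $\gamma\in(0,1)$, call $E$ \emph{separated} if for each $i\in[L]$ the number of nodes $u(c)$ at depth $i$ is at most
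$$k_i=\lceil\gamma^{-1}K\,2^{\,i-d(i-1)}\rceil.$$

\textbf{Lemma 5.2 } \emph{For large $K$ there is a matrix whose columns are indexed by the cells, with the following properties. It consists of $O(K^{1/4})$ layers, has $O(K/\gamma)$ rows in all, and has entries at most $K^{1/4}$. For every separated set $E$, each nonzero kernel vector $v$ satisfies $\|v_E\|_1<\|v_{E^c}\|_1$.}

\medskip
\emph{Proof.} Within its tree, a cell $l$ is described by a path $(y_1,\dots,y_L)$ with $y_i\in\{0,1\}^d$. Define
$$\xi_l=\sum_{i=1}^L3^{-i}y_i\in[0,\tfrac12]^d,\qquad\phi_l=(1,\ \xi_l,\ \|\xi_l\|_2^2)\in\mathbb R^{d+2}.$$
Then $\|\phi_l\|_1\le d$. If two cells $l,c$ of one tree have different ancestors at depth $i$, then
\begin{equation}\label{gap}
\|\xi_l-\xi_c\|_2\ge3^{-i}/2.
\end{equation}
For a node $u$, put $X_u=\sum v_l\phi_l$, the sum being over the cells below $u$.

The matrix measures $X_u$ for every root $u$. In addition, for each $i\in[L]$ and each of the $d+2$ coordinates, it applies the matrix of Lemma 5.1 to that coordinate of the vectors $X_u$ at depth $i$. The parameters are $N_i$, $k_i$ and $\tau_i=18^{-i}/(32d^2)$. We multiply all rows by $9^L$ to make them integral.

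Since $2^L\le2K^{1/20}$, the entries are at most $d\,9^L\le K^{1/4}$. Since $N_i/k_i\le2^{2di}$, depth $i$ contributes $O(i\,18^i)$ layers and $O(i\,324^ik_i)$ rows. The total number of layers is $O(L\,18^L)=O(K^{1/4})$. The total number of rows is $O(K/\gamma+L\,324^L)=O(K/\gamma)$.

Now let $v$ be in the kernel and let $E$ be separated. The subtrees below the nodes $u(c)$, $c\in E$, are disjoint. Put $\omega_l=\|\xi_l-\xi_c\|_2^2/d$ if $l$ is below $u(c)$, and $\omega_l=1$ if $l$ is below none of these nodes. Then $0\le\omega_l\le1$, and $\omega_l=0$ exactly when $l\in E$. Define
$$\Delta=\sum_l\omega_l|v_l|,\qquad Z=\sum_{c\in E}\|X_{u(c)}\|_1.$$
Below $u(c)$, the number $1-\omega_l$ is a linear form in $\phi_l$ with coefficients in $[-1,1]$. Hence $|\sum(1-\omega_l)v_l|\le\|X_{u(c)}\|_1$, where the sum is over the cells below $u(c)$. Separating the term $l=c$ and summing over $c$, we get
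\begin{equation}\label{nsp}
\|v_E\|_1\le Z+\sum_{l\notin E}(1-\omega_l)|v_l|=\|v_{E^c}\|_1+Z-\Delta.
\end{equation}

We claim that for each $i\in[L]$,
\begin{equation}\label{depth}
\sum_{{\rm depth}(u)=i}\|X_u\|_1\le Z+8d^29^i\Delta.
\end{equation}
By the triangle inequality, we may treat separately the part of $v$ below each $u(c)$ and the remaining part. The remaining part contributes at most $d\sum|v_l|$, and $\omega_l=1$ on it. For the part below $u(c)$, let $u'$ be the ancestor of $c$ at depth $i$. Let $\mu$ be the sum of $|v_l|$ over the cells that are below $u(c)$ but not below $u'$. This part contributes at most $\|X_{u(c)}\|_1+d\mu$ at $u'$, and at most $d\mu$ at all other nodes of depth $i$ together. By (\ref{gap}), the cells counted in $\mu$ have $\omega_l\ge9^{-i}/(4d)$. This proves (\ref{depth}).

We have $X_u=0$ at the roots, and at most $k_i$ of the nodes $u(c)$ lie at depth $i$. So Lemma 5.1 and (\ref{depth}) give
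$$Z\le\sum_{i=1}^L\tau_i\,(Z+8d^29^i\Delta)\le Z/2+\Delta/4.$$
Thus $Z\le\Delta/2$. If $\Delta>0$, then (\ref{nsp}) gives the strict inequality. If $\Delta=0$, then $v_{E^c}=0$, and (\ref{nsp}) gives $v=0$. \hfill$\Box$

\medskip
\textbf{Theorem 5.3 } \emph{For each $\varepsilon\in(0,1)$ there is $C$ with the following property. For all $n\ge K\ge C$ and $B\ge1$, there is a random matrix $A$ with $n$ columns, entries in $\{0,\dots,B\}$, and at most}
$$(1+\varepsilon)\frac{2K\log(n/K)}{\log(KB^2)}+CK$$
\emph{rows, such that the following holds for each fixed $K$-set $S$. With probability at least $1-\varepsilon$, every real vector $x$ supported in $S$ is the unique optimal solution of (\ref{bp}).}

\medskip
\emph{Proof.} Let $\gamma$ be small in terms of $\varepsilon$, and let $K$ be large in terms of $\gamma$. Give each of the $N_L\ge K^3$ cells $g=\lceil n/N_L\rceil\le n/K$ positions. Place $[n]$ in these positions by a uniformly random injection, and let $E$ be the set of cells met by $S$.

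Two given indices lie below the same node of depth $i$ with probability at most $1/N_i$. So $|E|=K$ with probability at least $1-1/K$. Likewise, the expected number of elements of $S$ that share their ancestor at depth $i-1$ with another element is at most $K2^{-d(i-1)}$. This number exceeds $k_i$ with probability at most $\gamma2^{-i}$. Hence, with probability at least $1-2\gamma$, the set $E$ is separated and has $K$ elements.

\emph{The first matrix.} For $z\in\mathbb R^n$, let $\bar z$ be the vector of its sums over the cells. Let $A_1z$ be the result of applying the matrix of Lemma 5.2 to $\bar z$. Use Lemma 3.2 on each layer, with a prime $p\in(K^{1/4},2K^{1/4}]$ and $Q=p$. This covers $A_1$ by a $0/1$ matrix with $O(K/\gamma)$ rows.

\emph{The second matrix.} Put $T=\lceil K^{1-\gamma}\rceil$ and $D=\lceil(1+2\gamma)K^\gamma\rceil$. Assign to each cell $c$, independently and uniformly, one of $T$ bins and a vector in $\{0,1\}^D$. Let $W_c\in\{0,1\}^{TD}$ carry this vector in the $D$ coordinates of its bin, and zeros elsewhere.

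By Chernoff's bound, a given bin receives more than $(1+\gamma)K^\gamma$ cells of $E$ with probability at most $\exp(-\gamma^2K^\gamma/3)$. Otherwise their vectors are dependent modulo $2$ with probability at most $2^{-\gamma K^\gamma}$. Thus the vectors $W_c$, $c\in E$, are independent over $\mathbb R$ with probability at least $1-\gamma$.

Now choose a prime $p\in(\gamma\sqrt T/2,\gamma\sqrt T]$, and set $Q=\lfloor\gamma p\rfloor$ and $V=BQ$. Then $\log V\ge(\frac12-\gamma)\log(KB^2)$. Label the $g$ positions of a cell by distinct points $y\in\{0,\dots,V\}^s$, where $1\le s\le1+\log g/\log V$. Let $M$ have the column $M_y$ consisting of $1$, $y$, and the digits of $\|y\|_2^2$ in base $V+1$. It has at most $(1+\gamma)s+4$ rows. Its range space contains the row of ones and each function $\|y-y_0\|_2^2$. So $M$ isolates every single position.

Let $A_2$ have the column $W_c\otimes M_y$ for the index placed at position $y$ of cell $c$. It consists of at most $D((1+\gamma)s+4)$ layers with $T$ rows each and entries at most $BQ$. By Lemma 3.2, it is covered by a matrix with entries in $\{0,\dots,B\}$ whose number of rows is at most
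$$(1+\gamma)^2TD\big((1+\gamma)s+4\big)\le(1+O(\gamma))\frac{2K\log(n/K)}{\log(KB^2)}+O(K).$$
Let $A$ be the stack of the two covering matrices.

\emph{Recovery.} All the events above hold with probability at least $1-3\gamma$. Assume that they do. Let $x$ be supported in $S$, and suppose that $Az=Ax$ and $\|z\|_1\le\|x\|_1$. The elements of $S$ lie in distinct cells, so
$$\|\bar z\|_1\le\|z\|_1\le\|x\|_1=\|\bar x\|_1.$$
Put $v=z-x$. Since $\|\bar z\|_1\ge\|\bar x\|_1-\|\bar v_E\|_1+\|\bar v_{E^c}\|_1$, Lemma 5.2 gives $\bar v=0$. Therefore $\|z\|_1=\|\bar z\|_1$. This means that $z$ has constant sign on each cell, and so it vanishes on the cells outside $E$.

Let $v^c$ be the restriction of $v$ to the cell $c$, with zeros at unused positions. The equation $A_2v=0$ reads $\sum_{c\in E}W_c\otimes Mv^c=0$. Hence $Mv^c=0$ for each $c\in E$. One of the vectors $\pm v^c$ is nonnegative outside the single position occupied by $S$. Since $M$ isolates that position, $v^c=0$. Thus $z=x$. \hfill$\Box$

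\medskip
A nonnegative vector that is the unique solution of (\ref{bp}) is also the unique solution of (\ref{l1}). So Theorem 2.4 applies to (\ref{bp}) as well, and we have the following consequence.

\medskip
\textbf{Corollary 5.4 } \emph{Fix $q\in(0,1)$. Consider the least number of rows of a $0/1$ matrix for which (\ref{bp}) recovers all real vectors on at least a fraction $q$ of the $K$-element supports. If $K\to\infty$ and $K=n^{o(1)}$, this number is $(2+o(1))K\log n/\log K$. If $K\sim n^\theta$ with $0<\theta<1$, it is $\Theta(K)$.}

\section{Conclusions}

Non-uniform $\ell_1$-recovery of nonnegative vectors faces two obstacles. A polytope has a limited number of faces, and an integer measurement carries a limited amount of information. We have shown that, as $\rho K\to\infty$, the larger of the two resulting bounds is attained. The construction rests on the fact that the RSP passes to any larger range space. For signed vectors and $\rho=1$, the same threshold holds whenever $m^*/K\to\infty$.

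These results concern noiseless data and designed random matrices. They are asymptotic, and the value of $w_0$ given by the proof is very large. They do not determine the threshold for uniform recovery, that is, for the RSP of order $K$, although Theorem 2.4 is a lower bound for it. Nor do they determine the leading constant for signed vectors when $m^*/K$ stays bounded.

\bigskip
\noindent\textbf{References}
\begin{enumerate}
\item Zhao, Y.B.: Equivalence and strong equivalence between sparsest and least $\ell_1$-norm nonnegative solutions of linear systems and their application. arXiv:1312.4163 (2013)
\item Donoho, D.L., Tanner, J.: Sparse nonnegative solution of underdetermined linear equations by linear programming. Proc. Natl. Acad. Sci. \textbf{102}, 9446--9451 (2005)
\item Donoho, D.L., Tanner, J.: Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Amer. Math. Soc. \textbf{22}, 1--53 (2009)
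\item Berinde, R., Gilbert, A.C., Indyk, P., Karloff, H., Strauss, M.J.: Combining geometry and combinatorics: a unified approach to sparse signal recovery. Proc. 46th Allerton Conference, 798--805 (2008)
\item Khajehnejad, M.A., Dimakis, A.G., Xu, W., Hassibi, B.: Sparse recovery of nonnegative signals with minimal expansion. IEEE Trans. Signal Process. \textbf{59}, 196--208 (2011)
\item Wang, M., Xu, W., Tang, A.: A unique ``nonnegative'' solution to an underdetermined system: from vectors to matrices. arXiv:1003.4778 (2010)
\item Kueng, R., Jung, P.: Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements. arXiv:1603.07997 (2016)
\item Erd\H{o}s, P., R\'enyi, A.: On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci. \textbf{8}, 229--243 (1963)
\item Lindstr\"om, B.: On a combinatorial problem in number theory. Canad. Math. Bull. \textbf{8}, 477--490 (1965)
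\item Cantor, D.G., Mills, W.H.: Determination of a subset from certain combinatorial properties. Canad. J. Math. \textbf{18}, 42--48 (1966)
\item Djackov, A.G.: On a search model of false coins. Topics in Information Theory (Keszthely, 1975), Colloq. Math. Soc. J\'anos Bolyai \textbf{16}, 163--170
\item Hahn-Klimroth, M., M\"uller, N.: Near optimal efficient decoding from pooled data. arXiv:2108.04342 (2021)
\item Hahn-Klimroth, M., van der Hofstad, R., M\"uller, N., Riddlesden, C.: On a near-optimal \& efficient algorithm for the sparse pooled data problem. arXiv:2312.14588 (2023)
\item Bshouty, N.H., Mazzawi, H.: On parity check $(0,1)$-matrix over $\mathbb Z_p$. Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms (2011)
\item Linial, N., Novik, I.: How neighborly can a centrally symmetric polytope be? Discrete Comput. Geom. \textbf{36}, 273--281 (2006)
\item Barvinok, A., Lee, S.J., Novik, I.: Centrally symmetric polytopes with many faces. arXiv:1106.0449 (2011)
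\item McMullen, P.: The maximum numbers of faces of a convex polytope. Mathematika \textbf{17}, 179--184 (1970)
\item Bakshi, M., Jaggi, S., Cai, S., Chen, M.: SHO-FA: robust compressive sensing with order-optimal complexity, measurements, and bits. IEEE Trans. Inform. Theory \textbf{62} (2016)
\item Jarn\'{\i}k, V.: \"Uber die Gitterpunkte auf konvexen Kurven. Math. Z. \textbf{24}, 500--518 (1926)
\item Indyk, P., Price, E.: K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. Proc. 43rd ACM Symposium on Theory of Computing (2011)
\item Ziegler, G.M.: Lectures on Polytopes. Springer, New York (1995)
\item Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Birkh\"auser, New York (2013)
\end{enumerate}

\end{document}
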